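# Data segmentation from a single moving sum statistic: the critical bandwidth and the efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving sum (MOSUM) segmentation is usually analysed for bandwidths $h$ of at most half the smallest distance between change points. We determine how far this can be relaxed for estimators that see a process on $[0,T]$ only through one MOSUM statistic. For Wiener noise and at most $Q\ge2$ changes in the drift, the critical bandwidth is $T/(Q+2)$. If $h$ is below a fixed fraction of this value, changes satisfying the multiscale separation condition are counted consistently and localised at the rates that are optimal for the complete data. This holds even if they are much closer together than $h$, and it extends to processes satisfying an invariance principle, with an additional term for the approximation error. Above the critical bandwidth, the worst-case failure probability of every such estimator is at least $1/2$, however strong the changes are. For Wiener noise we also find the exact local minimax risk. It is attained in distribution at changes that are separated modulo $h$ from the other changes and the boundary. Finally, over a growing number of periods, one change per period is the sharp limit for segmentation in the presence of an arbitrary seasonal component of known period.

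**Keywords:** Data segmentation, moving sum statistics, multiscale changes, minimax lower bounds, seasonality

**MSC2020 classification:** 62M99; 62C20, 62G20

## 1 Introduction

Dividing a process into stretches of constant drift is a basic task of change point analysis, with uses ranging from copy number data to neuronal spike trains. Moving sum statistics are a popular tool for it. They compare the increments over two adjacent windows of length $h$, and the change points are read off as large local extrema.

The bandwidth of such a procedure has to be large enough to reveal the smallest jump and small enough to separate the closest pair of change points. These demands conflict for multiscale signals, which contain both closely spaced large changes and isolated small ones. The resulting estimators are also less precise than least squares estimators. We ask whether these limitations belong to the statistic or only to the rule by which it is read. To decide this, we optimise over all estimators that are functions of a single MOSUM statistic.

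### Connection to existing work

Kirch and Klein (2021), extending Eichinger and Kirch (2018), analyse the single-bandwidth procedure for regime-switching processes that satisfy an invariance principle. They prove consistency and localisation rates when $h$ is at most half the shortest segment and is large relative to the noise. For local changes and standard Wiener noise, their limit distribution is that of $\operatorname{argmax}_t\{-|t|+\sqrt6B_t\}$. They also exhibit a multiscale signal on which their procedure misses changes at each bandwidth tried. The usual remedy is to combine several bandwidths (Messer et al. 2014, Cho and Kirch 2022).

We show how far these results can be improved without changing the statistic.

1. With $q$ change points, the conditions on $h$ can be replaced by $\limsup(q+2)h/T<1$, provided each change satisfies a separation condition that does not involve $h$. Thus the average segment length takes the place of the shortest one (Theorems 4.1 and 4.2).
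2. If up to $Q\ge2$ changes are permitted and $(Q+2)h>T$, no estimator based on the statistic is uniformly consistent, even for Wiener noise (Theorem 5.1).
3. For Wiener noise, the statistic inflates the scale of the best possible localisation error by exactly $\kappa=1/(1-H)$, where $H$ is an explicit leverage. For changes that are separated modulo $h$ from the other changes and the boundary, the constant $6$ can be replaced by $4\kappa$, and a posterior mean attains the bound in distribution (Theorems 5.3 and 5.4).

For the complete data, optimal multiscale rates are due to Verzelen et al. (2023) and Cho and Kirch (2022). Their methods use sums over windows as short as the shortest segment, which are not observable here. For Wiener noise we obtain the same rates without them.

Our estimators are therefore unaffected by any seasonal component of period $h$. Changes in seasonal series have been studied by Lund et al. (2007), among others. Zhang, Pein and Eckley (2025) estimate the seasonal component by medians across periods, under a bound on the total length of the anomalous segments. I am not aware of an earlier sharp threshold for this problem.

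Several tools are borrowed. Choosing the simplest fit that satisfies a multiresolution constraint goes back to Davies and Kovac (2001) and Frick, Munk and Sieling (2014). Local refinement of a pilot estimator is standard, see Verzelen et al. (2023). Proposition A.1 follows the principle that sparse recovery is governed by sparse elements of a null space (Donoho and Elad 2003), and it uses the exact-fit idea of robust regression (Rousseeuw 1984). That an average density can replace a minimal separation is known in superresolution (Donoho 1992).

### Organization of the material

Section 2 gives the model and Section 3 the estimators. Section 4 contains their consistency and localisation rates. The lower bounds and the efficient estimator are in Section 5, followed by a discussion in Section 6. All proofs are in Appendix A.

## 2 Multiple change point problem

### 2.1 Model

For a fixed dimension $p$, consider the càdlàg process
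$$Z_t=F(t)+E_t,\qquad F(t)=\int_0^tf(s)\,ds,\qquad 0\le t\le T.$$
The drift $f$ is a deterministic step function with change points $0=c_0<c_1<\dots<c_q<c_{q+1}=T$ and jumps $d_1,\dots,d_q\in\mathbb R^p\setminus\{0\}$. Put $\Delta_i=\min(c_i-c_{i-1},c_{i+1}-c_i)$. All these quantities may depend on $T$, and limits are taken as $T\to\infty$.

**Assumption 2.1.** On a suitable probability space, $E=W+U$ with $W_t=\int_0^t\Sigma_s^{1/2}dB_s$. Here $B$ is a standard Wiener process and the $\Sigma_s$ are deterministic, with $\|\Sigma_s\|\le\sigma^2$ for a constant $\sigma$. For a known sequence $a_T\ge0$,
$$A_T:=\max_{0\le i\le q}\ \sup_{c_i\le s,t\le c_{i+1}}\|U_t-U_s\|=O_P(a_T).$$

The size of the noise at scale $u\in(0,T]$ is measured by
$$\rho(u)=\sqrt{u\log(eT/u)}+a_T.$$
The function $\rho$ is increasing and $\rho(u)/u$ is decreasing.

**Assumption 2.2.** The signal strength satisfies
$$S_T:=\min_{1\le i\le q}\frac{\|d_i\|\Delta_i}{\rho(\Delta_i)}\to\infty,$$
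with $S_T=\infty$ if $q=0$.

For $a_T=0$, this is the multiscale separation condition $\min_i\|d_i\|^2\Delta_i/\log(T/\Delta_i)\to\infty$.

### 2.2 Examples

In the *Wiener model*, $E$ is a standard Wiener process and $a_T=0$. All lower bounds are proved in this model.

The regime-switching processes of Kirch and Klein (2021, Assumption 2.1) include partial sum, renewal and integrated diffusion processes. Their centred regimes are jointly approximated by Wiener processes with uniform error $O_P(T^{1/2}\nu_T)$. Switching between these Wiener processes at the $c_i$ gives a process $W$ for which Assumption 2.1 holds with $a_T=T^{1/2}\nu_T$. Their bandwidth and threshold conditions imply Assumption 2.2, because they give $\rho(\Delta_i)/\Delta_i\le\rho(h)/h=o(\min_j\|d_j\|)$.

## 3 Data segmentation procedure

### 3.1 Moving sum statistics

For a function $G$ and an interval $I=[s,t]$, write
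$$G(I)=G(t)-G(s),\qquad D_gG(t)=G(t+g)-2G(t)+G(t-g).$$
The MOSUM statistic with bandwidth $0<h\le T/2$ is
$$M_t=(2h)^{-1/2}D_hZ(t),\qquad h\le t\le T-h.$$
An estimator is *MOSUM-based* if it depends on the data only through $(M_t)_{h\le t\le T-h}$. The procedure of Kirch and Klein with a deterministic weight matrix is an example.

**Assumption 3.1.** For a fixed $\varepsilon\in(0,1)$ and all large $T$, we have $(q+2)h\le(1-\varepsilon)T$.

If $q\ge1$ and $h\le\min_i\Delta_i/2$, this holds with $\varepsilon=1/4$.

Let $\mathcal K(I)=\{k\in\mathbb Z:I+kh\subset[0,T]\}$. A *contrast* is a finitely supported real sequence $w$ with $\sum_kw_k=\sum_kkw_k=0$. If $t+kh\in[0,T]$ on the support of $w$, summing by parts twice gives
$$\sum_kw_kZ_{t+kh}=\sqrt{2h}\sum_j\Big(\sum_kw_k(k-j)_+\Big)M_{t+jh}.\tag{3.1}$$
Only indices $j$ strictly between the extreme points of the support contribute. The left side is therefore MOSUM-based.

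Define the seminorm $\|G\|_*$ as the smallest $L$ such that
$$\Big\|\sum_kw_kG(I+kh)\Big\|\le L\|w\|_1\rho(|I|),\qquad\|D_{mh}G(t)\|\le2L\rho(mh)\tag{3.2}$$
for all intervals $I$, all contrasts $w$ supported in $\mathcal K(I)$, all $m\in\mathbb N$ and all $t\in[mh,T-mh]$. By (3.1), $\|Z-G\|_*$ is MOSUM-based for every given $G$. Also,
$$\|G\|_*\le\sup_I\|G(I)\|/\rho(|I|).\tag{3.3}$$

### 3.2 Change point estimators

The procedure has one tuning parameter $\lambda\ge2$.

**Pilot estimator.** A *broken line* with knots $0<t_1<\dots<t_k<T$ is a function that is affine on each of $[0,t_1),[t_1,t_2),\dots,[t_k,T]$. It may jump at its knots. Among the broken lines $G$ with jumps of norm at most $\lambda a_T$ and $\|Z-G\|_*\le\lambda$, take any measurable choice $\tilde F$ with the fewest knots.

Denote its knots by $\tilde c_1<\dots<\tilde c_{\hat q}$, and define $\tilde\Delta_i$ from them as in Section 2.1. If no such $G$ exists, put $\hat q=0$.

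**Local estimators.** Let $J=[\tilde c_i-b,\tilde c_i+b]$, and let $w$ be a contrast supported in $\mathcal K(J)$ with $w_0=1$. Put $Y_t=\sum_kw_kZ_{t+kh}$ for $t\in J$. Let $\hat\mu_-$ and $\hat\mu_+$ be the slopes $Y(I)/|I|$ over the first and last quarter of $J$, and set
$$L^w(t)=(\hat\mu_+-\hat\mu_-)'\Big(\frac{\hat\mu_++\hat\mu_-}2\,t-Y_t\Big).\tag{3.4}$$
Let $\hat c_i^{\,w}$ be the smallest maximiser of $L^w$ on $J$, with left limits admitted as values.

**Final estimator.** Use $b_i=\tilde\Delta_i/\lambda$, $J_i=[\tilde c_i-b_i,\tilde c_i+b_i]$ and the following contrasts.

- If $\tilde\Delta_i\ge2h$, use the single contrast with $w_0=1$ and $w_{\pm m}=-1/2$. Here $m$ is the largest power of two with $mh\le\tilde\Delta_i/2$.
- If $\tilde\Delta_i<2h$, call $k$ *free* if $[\tilde c_i-2b_i,\tilde c_i+2b_i]+kh$ lies in $[0,T]$ and contains no knot of $\tilde F$. List the free integers as $k_1<\dots<k_\ell$. For each pair $(k,k')=(k_j,k_{j+\lceil\ell/2\rceil})$ with $j\le\lfloor\ell/2\rfloor$, use
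$$w_0=1,\qquad w_k=-\frac{k'}{k'-k},\qquad w_{k'}=\frac{k}{k'-k}.$$

The estimator $\hat c_i$ is the lower median of the resulting $\hat c_i^{\,w}$, or $\tilde c_i$ if there are none. All steps are MOSUM-based.

### 3.3 Threshold selection

**Assumption 3.2.** $\lambda=\lambda_T\to\infty$ and $\lambda^2/S_T\to0$.

As usual, this requires a lower bound on the signal strength. The procedure does not use $q$, $\varepsilon$, $\sigma$ or the spacings.

## 4 Consistency of the segmentation procedure

**Theorem 4.1.** Under Assumptions 2.1, 2.2, 3.1 and 3.2, for every $\tau>0$,
$$P\big(\hat q=q,\ |\hat c_i-c_i|\le\tau\Delta_i\text{ for }i=1,\dots,q\big)\to1.$$

In the next theorem, errors count as infinite if $\hat q\ne q$. Let $\mathcal I(\theta,u)$ be the set of closed subintervals of $[0,T]$ that have $\theta$ as an endpoint, have length at least $u$ and contain at most one change point.

**Theorem 4.2.** Let the assumptions of Theorem 4.1 hold with $q\ge1$.

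(a) For each $i=i_T$, we have $\|d_i\|^2|\hat c_i-c_i|=O_P(1+a_T\|d_i\|)$.

(b) Uniformly over the change points,
$$\max_{1\le i\le q}\frac{\|d_i\|^2|\hat c_i-c_i|}{\log(2q)+a_T\|d_i\|}=O_P(1).$$

(c) Suppose in addition that $\|d_i\|=O(1)$ and that the Hájek–Rényi condition
$$\lim_{z\to\infty}\ \sup_{T,\ \theta,\ u\ge1}P\Big(\sup_{I\in\mathcal I(\theta,u)}\sqrt u\,\|E(I)\|/|I|\ge z\Big)=0$$
holds. Then $\|d_i\|^2|\hat c_i-c_i|=O_P(1)$.

**Remark 4.1.** For $a_T=0$, the rates are $\|d_i\|^{-2}$ and $\|d_i\|^{-2}\log(2q)$. These are the minimax rates for the complete data in the Gaussian mean change model, see Verzelen et al. (2023) and Cho and Kirch (2022). The ratios $h/\Delta_i$ may tend to infinity for some change points and to zero for others.

## 5 Lower bounds and efficiency

### 5.1 The critical bandwidth

Consider the Wiener model with $p=1$. Let $\mathcal F(Q,S)$ be the class of drifts with at most $Q$ change points and signal strength at least $S$. A segmentation *succeeds* if $\hat q=q$ and $|\hat c_i-c_i|\le\Delta_i/3$ for all $i$. Put
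$$\mathcal R_T(h,Q,S)=\inf\ \sup_{f\in\mathcal F(Q,S)}P_f(\text{the segmentation does not succeed}),$$
where the infimum is over all MOSUM-based segmentations.

**Theorem 5.1.**

(a) If $\limsup(Q+2)h/T<1$ and $S\to\infty$, then $\mathcal R_T(h,Q,S)\to0$.

(b) If $Q\ge2$ and $(Q+2)h>T$, then $\mathcal R_T(h,Q,S)\ge1/2$ for every $S<\infty$.

(c) For every $d>0$, there are two drifts with values in $\{0,d\}$ whose difference is $h$-periodic and whose segments all have length at least $h/6$. Their numbers of change points are different and at most $\lceil T/h\rceil+2$. They produce the same MOSUM statistic for every noise path.

Parts (b) and (c) are non-asymptotic. The proof of (b) uses short pulses of large height. Part (c) shows that, for sublinear bandwidths, the same threshold arises to first order with two regimes and segments no shorter than $h/6$.

Since $M$ is unchanged when an $h$-periodic function is added to the drift, we also obtain a statement about unrestricted estimators.

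**Corollary 5.2.** Suppose that $Z_t+\int_0^ts(u)\,du$ is observed, where $s$ is an unknown locally integrable function with known period $h\le T/2$.

(a) Theorems 4.1 and 4.2 hold with no further condition on $s$.

(b) In the univariate Wiener model, let $Q\ge\lceil T/h\rceil+2$ and $S<\infty$. Every estimator of $q$, even one using the complete data, is wrong with probability at least $1/2$ for some $f\in\mathcal F(Q,S)$ and some $s$.

As $T/h\to\infty$, the critical density is thus one change point per period.

### 5.2 The efficiency bound

Fix $i=i_T$ and let $\mathcal K=\{k\in\mathbb Z:0<c_i+kh<T\}$. Suppose that $n=|\mathcal K|\ge3$, and let $\bar k$ be the mean of $\mathcal K$. For $k\in\mathcal K$, define
$$\pi_k=\frac1n-\frac{12\bar k(k-\bar k)}{n(n^2-1)},\qquad H=\pi_0,\qquad\kappa=\frac1{1-H},\qquad w_k^*=\kappa(1_{\{k=0\}}-\pi_k).\tag{5.1}$$
The vector $\pi$ is the orthogonal projection of the unit vector at $0$ onto the affine sequences on $\mathcal K$. So $H$ is the leverage of the point $0$ in a straight-line regression on $\mathcal K$.

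It follows that $w^*$ minimises $\sum_kw_k^2$ among the contrasts on $\mathcal K$ with $w_0=1$, and that the minimum is $\kappa$. From $|\bar k|\le(n-1)/2$ and $\sum_k\pi_k^2=H$ we get
$$H\le\frac{4n-2}{n(n+1)},\qquad\kappa\le6,\qquad\|w^*\|_1\le\kappa(1+\sqrt{nH})\le18.\tag{5.2}$$

We use the following classical facts. For a two-sided standard Wiener process $B$, let
$$\xi=\operatorname{argmax}_s\{B_s-|s|/2\},\qquad\bar\xi=\frac{\int se^{B_s-|s|/2}ds}{\int e^{B_s-|s|/2}ds}.$$
Let $\mathfrak r(K)$ be the minimax quadratic risk for estimating $v\in[-K,K]$ from
$$dX_s=1_{\{s>v\}}ds+dB_s,\qquad|s|\le K.\tag{5.3}$$
Then $\mathfrak r(K)\to\mathbb E\bar\xi^2$ as $K\to\infty$ (Ibragimov and Has'minskii 1981, Section VII.2, after Brownian scaling). Moreover, $\mathbb E\xi^2=26$ and $\mathbb E\bar\xi^2=16\zeta(3)$, see Rubin and Song (1995) and the summary in Dachian (2010).

**Theorem 5.3.** In the Wiener model, suppose that $n\ge3$ and
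$$\|d_i\|^2\min\{\Delta_i,\operatorname{dist}(c_i,h\mathbb Z),\operatorname{dist}(T-c_i,h\mathbb Z)\}\to\infty.$$
Let $\mathbb E_v$ refer to the drift in which $c_i$ is moved to $c_i(v)=c_i+\kappa v/\|d_i\|^2$, with everything else fixed and known. Then
$$\lim_{K\to\infty}\lim_{T\to\infty}\ \inf_{\hat c}\ \sup_{|v|\le K}\ \frac{\|d_i\|^4}{\kappa^2}\,\mathbb E_v\big(\hat c-c_i(v)\big)^2=16\zeta(3),$$
where the infimum is over all MOSUM-based estimators.

The bound can be reached without knowing the drift. Compute $\mathcal K$, $\kappa$ and $w^*$ with $\tilde c_i$ in place of $c_i$. On a window $J=[\tilde c_i-b,\tilde c_i+b]$, define
$$\hat c_i^{\,*}=\hat c_i^{\,w^*},\qquad\bar c_i=\frac{\int_Jt\exp(L^{w^*}(t)/\kappa)\,dt}{\int_J\exp(L^{w^*}(t)/\kappa)\,dt}.$$
If these are undefined, use $\tilde c_i$.

**Theorem 5.4.** Let the assumptions of Theorem 4.1 hold with $\Sigma_s\equiv I_p$ and $a_T\|d_i\|\to0$. Let $b=b_T$ be a deterministic sequence with $\lambda\rho(b)=o(b\|d_i\|)$ and
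$$\operatorname{dist}(c_j-c_i,h\mathbb Z)\ge2b\qquad\text{for all }j\in\{0,\dots,q+1\}\setminus\{i\}.\tag{5.4}$$
Then
$$\frac{\|d_i\|^2}{\kappa}(\hat c_i^{\,*}-c_i)\xrightarrow{\mathcal D}\xi,\qquad\frac{\|d_i\|^2}{\kappa}(\bar c_i-c_i)\xrightarrow{\mathcal D}\bar\xi.$$

For example, let $q$, $h/T$ and all $c_j/T$ be fixed, with no difference in (5.4) a multiple of $h$. Then $b$ can be taken as a small multiple of $T$.

**Remark 5.1.** The variable $\kappa\xi$ has the law of $\operatorname{argmax}_t\{-|t|+\sqrt{4\kappa}B_t\}$. The constant $6$ of Kirch and Klein therefore corresponds to $\kappa=3/2$, which is the value of (5.1) for $\mathcal K=\{-1,0,1\}$.

Under their condition $h\le\Delta_i/2$ together with (5.4), the set $\mathcal K$ contains $\{-2,\dots,2\}$. Hence $4\kappa\le5$, and the constant $6$ is never optimal in this setting. For sublinear bandwidths $\kappa\to1$, so the statistic asymptotically loses no information about the location. In the setting of Theorem 5.4, the second moment of the limit law then falls from $26\cdot9/4=58.5$ to $16\zeta(3)\approx19.2$.

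## 6 Discussion and Outlook

The requirement that the bandwidth isolate each change point comes from reading the statistic through its local extrema. The statistic itself supports rate-optimal segmentation under Wiener noise for bandwidths up to any fixed fraction of $T/(Q+2)$, and it does not beyond $T/(Q+2)$. By (3.1), our lower bounds also cover procedures that use only symmetric or asymmetric MOSUM statistics with bandwidths in $h\mathbb N$.

The pilot estimator solves a combinatorial problem, and we make no claim about its computational cost. We have not treated the boundary case in which $(Q+2)h/T$ tends to one without exceeding it. Exact constants for unknown change points that are aligned modulo $h$ also remain open.

## A Appendix: Proofs

We begin with the deterministic inequality behind the upper bounds. Let $(q+2)h\le(1-\varepsilon)T$, and put $N=T/h$ and $r=\lfloor N-\varepsilon\rfloor-q$. Since $N\ge2$, we have $N-\varepsilon\ge q+2+\varepsilon N/2$. An interval $I$ has at least $\lfloor N-|I|/h\rfloor$ translates $I+kh$ in $[0,T]$. Hence
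$$r\ge2,\qquad r-1\ge\varepsilon N/2,\qquad|\mathcal K(I)|\ge q+r\quad\text{if }|I|\le\varepsilon h.\tag{A.1}$$
The translates of such an interval are pairwise disjoint.

**Proposition A.1.** There are $\delta\in(0,1/2]$ and $C$, depending only on $\varepsilon$, with the following property. Let $G$ be a broken line with at most $2q$ knots, jumps of norm at most $a_T$, and $\|G\|_*\le1$. Then
$$\|D_gG(t)\|\le C\rho(g)\qquad\text{for all }0<g\le\delta h,\quad g\le t\le T-g.$$

*Proof.* By projecting onto unit vectors, we may take $G$ real-valued. Measure time in units of $h$, so that $h=1$ and $T=N$. Of the rescaled function $\rho$ we use only that it is increasing, that $\rho(u)/u$ is decreasing and that $\rho\ge a_T$. Put $R=\rho(1)$. Implied constants depend only on $\varepsilon$.

*Step 1: extrapolation.* Call a sequence $(z_k)$ on an index set of diameter at most $N$ *$\tau$-affine* if $|\sum_kw_kz_k|\le\tau\|w\|_1$ for all contrasts on this set. For $k\ne l$ and any $j$, such a sequence satisfies
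$$\Big|z_j-\frac{l-j}{l-k}z_k-\frac{j-k}{l-k}z_l\Big|\le\tau\Big(1+\frac{|l-j|+|j-k|}{|l-k|}\Big).\tag{A.2}$$
Among any $r$ indices, two differ by at least $\varepsilon N/2$. With $C_0=5/\varepsilon$, it follows that
$$|z_k|\le\beta\text{ for at least }r\text{ indices}\quad\Longrightarrow\quad\max_k|z_k|\le C_0(\beta+\tau).\tag{A.3}$$
By (3.2), $k\mapsto G(I+k)$ is $\rho(|I|)$-affine on $\mathcal K(I)$ for every interval $I$.

*Step 2: counting knots.* Let $n=\lceil4C_0\rceil$ and $\delta=1/(4n)$, so that $3/n\le\varepsilon$. Put $I=[t-g,t+g]$ and $z_k=D_gG(t+k)$ for $k\in\mathcal K(I)$. This sequence is $2\rho(g)$-affine. By (A.3), it suffices to find $r$ indices with $z_k=O(\rho(g))$.

If $r$ translates of $I$ in $[0,N]$ contain no knot, we are done. Otherwise, by (A.1), at least $q+1$ of them contain a knot, which forces $q\ge1$. Mark one knot in each of these translates. At most $q-1$ knots remain unmarked. By (A.1) again:

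> $(*)$ Every closed interval of length at most $\varepsilon$ has at least $r$ translates in $[0,N]$ that contain no unmarked knot.

*Step 3: away from the marked knots.* Define the cells $\Gamma_j=[t+(j-\frac12)/n,\ t+(j+\frac12)/n]$. Whenever the cells involved lie in $[0,N]$, put
$$x_j=G(\Gamma_j),\qquad y_j=x_{j+1}-x_j.$$
Marked knots lie in the interiors of the cells $\Gamma_{nk}$. If $j\not\equiv0,-1\pmod n$, no translate of $\Gamma_j\cup\Gamma_{j+1}$ contains a marked knot. By $(*)$, $y_{j+nk}=0$ for at least $r$ values of $k$. Now (A.3) gives
$$y_j=O(R)\qquad\text{for }j\not\equiv0,-1\pmod n.\tag{A.4}$$

*Step 4: the slope changes by the same amount in each period.* Write $\mathcal K(\Gamma_{-1}\cup\Gamma_0\cup\Gamma_1)=\{k_0,\dots,k_1\}$. This set has at least $q+r\ge3$ elements. On it, put $u_k=y_{nk-1}$ and $v_k=y_{nk}$.

Applying (A.2) with the two extreme indices shows that, for some number $\alpha$,
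$$x_{nk-1}=x_{nk_0-1}+(k-k_0)\alpha+O(R).$$
For $k<k_1$, (A.4) gives $x_{nk+1}=x_{n(k+1)-1}+O(R)$. Thus
$$u_k+v_k=x_{nk+1}-x_{nk-1}=\alpha+O(R).\tag{A.5}$$
The contrast $(1,-2,1)$ on the last three indices extends (A.5) to $k=k_1$.

*Step 5: this amount is small.* Call $k\in\{k_0,\dots,k_1\}$ *good* if $\Gamma_{nk-1}\cup\Gamma_{nk}\cup\Gamma_{nk+1}$ contains no unmarked knot. By $(*)$, there are at least $r$ good indices. For good $k$, on these three cells $G$ is an affine function plus
$$\beta_k(\,\cdot-s_k)_++\gamma_k1_{[s_k,\infty)},\qquad s_k\in I+k,\quad|\gamma_k|\le a_T,$$
where $\beta_k$ and $\gamma_k$ may vanish. Direct calculation gives
$$u_k+v_k=\beta_k/n,\qquad|u_k|\le|\beta_k|/n+a_T,\qquad|z_k|\le g|\beta_k|+a_T.\tag{A.6}$$
By (A.5), $|u_k|\le|\alpha|+O(R)$ for good $k$. By (A.3), $|u_k|\le C_0|\alpha|+O(R)$ for all $k_0\le k\le k_1$.

Take $k=k_0+1$, and let $t^*$ be the right endpoint of $\Gamma_{nk}$. Then $t^*\pm1\in[0,N]$, and (A.4) and (A.5) yield
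$$\begin{aligned}D_1G(t^*)=\sum_{|j|<n}(n-|j|)y_{nk+j}&=nv_k+(n-1)u_k+u_{k+1}+O(R)\\&=n\alpha+u_{k+1}-u_k+O(R).\end{aligned}$$
By the second bound in (3.2), $|D_1G(t^*)|\le2R$. Hence $n|\alpha|\le2C_0|\alpha|+O(R)$. Since $n\ge4C_0$, we conclude that $\alpha=O(R)$.

For good $k$, (A.5) and (A.6) now give $\beta_k=O(R)$, and so $z_k=O(g\rho(1)+a_T)=O(\rho(g))$. These are the $r$ indices required in Step 2. $\square$

### A.1 Proofs of Section 4

*Proof of Theorem 4.1.* Let $\Omega_T$ be the event that $A_T\le\lambda a_T/2$ and $\|W(I)\|\le\lambda\sqrt{|I|\log(eT/|I|)}$ for all intervals $I$. Each coordinate of $W$ is a Wiener process run on a deterministic $\sigma^2$-Lipschitz clock. Brownian scaling, Lévy's modulus of continuity and $\lambda\to\infty$ therefore give $P(\Omega_T)\to1$.

We work on $\Omega_T$ with $T$ large. All $o(\cdot)$ terms are deterministic and uniform in $i$. First note that
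$$\|E(I)\|\le\|W(I)\|+2A_T\le\lambda\rho(|I|)\quad\text{if $I$ contains at most one change point.}\tag{A.7}$$

Define the broken line $F^*=F+U_{c_j}$ on $[c_j,c_{j+1})$, with the last interval closed. Its jumps have norm at most $A_T$, and $\sup_t\|Z_t-F^*(t)-W_t\|\le A_T$. By (3.3), $\|Z-F^*\|_*\le\lambda$. So $F^*$ is feasible and $\hat q\le q$, which settles the case $q=0$.

Apply Proposition A.1 and (3.2) to $G=(\tilde F-F^*)/(2\lambda)$. They show that
$$\|D_{g'}(\tilde F-F^*)(t)\|=O(\lambda\rho(g'))\qquad\text{for }g'\in(0,\delta h]\cup h\mathbb N.$$
Every interval $[\delta g,g]$ contains such a $g'$. If $g\le\Delta_i/2$ and $\tilde F$ has no knot in $[c_i-g,c_i+g]$, then $D_{g'}\tilde F(c_i)=0$, whereas $\|D_{g'}F^*(c_i)\|\ge g'\|d_i\|-A_T$. Consequently, for some $C_1=C_1(\varepsilon)$,
$$0<g\le\Delta_i/2\ \text{ and }\ \tilde F\text{ has no knot in }[c_i-g,c_i+g]\quad\Longrightarrow\quad\|d_i\|\le C_1\lambda\frac{\rho(g)}g.\tag{A.8}$$

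Take $g=\eta\Delta_i$ with $\eta=2C_1\lambda/S_T=o(1/\lambda)$. The bound on the right of (A.8) is then at most $\|d_i\|/2$. So each of the $q$ disjoint intervals $[c_i-\eta\Delta_i,c_i+\eta\Delta_i]$ contains a knot. It follows that
$$\hat q=q,\qquad|\tilde c_i-c_i|\le\eta\Delta_i,\qquad|\tilde\Delta_i/\Delta_i-1|\le2\eta.\tag{A.9}$$
Since $|\hat c_i-\tilde c_i|\le\tilde\Delta_i/\lambda$, the theorem follows. $\square$

*Proof of Theorem 4.2.* We continue on $\Omega_T$. By (A.9) and Assumption 3.2,
$$|\tilde c_i-c_i|=o(b_i),\qquad b_i=o(\Delta_i),\qquad\lambda\rho(b_i)/b_i=o(\|d_i\|).\tag{A.10}$$

*Step 1: the contrasts.* If $\tilde\Delta_i<2h$, then $4b_i\le\varepsilon h$, and (A.1) shows that there are $\ell\ge r$ free integers. We thus have at least $\varepsilon N/4$ disjoint pairs, each with $k'-k\ge\varepsilon N/4$. In both cases of the construction, $\|w\|_1\le V:=1+8/\varepsilon$.

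The window $J_i$ contains $c_i$ and no other change point. If $\tilde\Delta_i\ge2h$, the windows $J_i\pm mh$ contain none, because $\tilde\Delta_i/4<mh\le\tilde\Delta_i/2$.

Suppose that $k$ is free and $c_j\in J_i+kh$. Then $\tilde F$ has no knot within distance $b_i$ of $c_j$. By (A.9), $b_i<\eta\Delta_j$, so $c_j$ is the only change point in this window. By (A.8) and (A.10), $\|d_j\|=o(\|d_i\|)$.

Hence, for each contrast used, the drift of $Y$ on $J_i$ is $\mu+d_i1_{\{t>c_i\}}+o(\|d_i\|)$ for some vector $\mu$. By (A.7) and (A.10), $\hat\mu_-=\mu+o(\|d_i\|)$ and $\hat\mu_+=\mu+d_i+o(\|d_i\|)$. For $t\in J_i$ this gives
$$L^w(t)-L^w(c_i)\le-\tfrac13\|d_i\|^2|t-c_i|+2V\|d_i\|\max_{k:\,w_k\ne0}\|E_{t+kh}-E_{c_i+kh}\|.\tag{A.11}$$

*Step 2: reduction to deterministic locations.* For $y>0$, let
$$\mathcal B_\theta(y)=\big\{\|E(I)\|\ge\|d_i\||I|/(8V)\text{ for some }I\in\mathcal I(\theta,y)\big\}.$$
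Suppose that $\mathcal B_{c_i+kh}(y)$ fails for every $k$ in the support of $w$. Then the right side of (A.11) is at most $-\|d_i\|^2|t-c_i|/12$ whenever $|t-c_i|\ge y$. In that case $|\hat c_i^{\,w}-c_i|\le y$.

If $\tilde\Delta_i\ge2h$, then by (A.9) the integer $m$ takes one of at most two deterministic values. So $|\hat c_i-c_i|>y$ implies one of at most five events $\mathcal B_\theta(y)$ with deterministic $\theta$.

If $\tilde\Delta_i<2h$ and $|\hat c_i-c_i|>y$, at least half of the local estimators have error greater than $y$. The pairs are disjoint, so either $\mathcal B_{c_i}(y)$ occurs or at least $\varepsilon N/8$ of the events $\mathcal B_{c_i+kh}(y)$ occur. There are at most $2N$ integers $k$ with $c_i+kh\in[0,T]$.

Combining the two cases and using Markov's inequality, we obtain for every event $\Omega'$
$$P\big(\Omega_T\cap\Omega'\cap\{|\hat c_i-c_i|>y\}\big)\le(6+16/\varepsilon)\sup_\theta P\big(\Omega'\cap\mathcal B_\theta(y)\big).\tag{A.12}$$

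*Step 3: tail bounds.* For (c), take $\Omega'$ to be the whole space and $y=x/\|d_i\|^2$, which is at least one for large $x$. The Hájek–Rényi condition with $u=y$ and $z=\sqrt x/(8V)$ shows that the right side of (A.12) tends to zero as $x\to\infty$, uniformly in $T$.

For (a) and (b), take
$$\Omega'=\{A_T\le Ka_T\},\qquad y=\frac x{\|d_i\|^2}+\frac{32VKa_T}{\|d_i\|}.$$
On $\Omega'\cap\mathcal B_\theta(y)$, some $I\in\mathcal I(\theta,y)$ satisfies $\|W(I)\|\ge\|d_i\||I|/(16V)$.

Let $X_s$ be a coordinate of $\pm(W_{\theta\pm s}-W_\theta)$, and let $\alpha>0$. The process $\exp\{(\alpha X_s-\alpha^2s/2)/\sigma^2\}$ is a supermartingale. Its maximal inequality gives
$$P(X_s\ge\alpha s\text{ for some }s\ge y)\le e^{-\alpha^2y/(2\sigma^2)}.$$
With $\alpha=\|d_i\|/(16V\sqrt p)$, the right side of (A.12) is at most $C_2e^{-x/C_2}$, where $C_2$ depends only on $\varepsilon$, $p$ and $\sigma$.

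Take $x=K$ for (a). For (b), take $x=K\log(2q)$ and sum over $i$. Letting $K\to\infty$ proves both parts. $\square$

### A.2 Proofs of Section 5

Both lower bounds rest on perturbations that the statistic can hardly see.

**Lemma A.2.** Let $\chi:\mathbb R\to\mathbb R^p$ be bounded, measurable and supported in an interval shorter than $h$. For real $\alpha,\beta$, let $\phi$ be the restriction of $\sum_{k\in\mathbb Z}(\alpha+\beta k)\chi(\cdot-kh)$ to $[0,T]$. In the Wiener model with any bounded drift $f$, the laws of $M$ under $f$ and $f+\phi$ have total variation distance at most
$$|\beta|\,\Big\|\int\chi\Big\|\,T^{3/2}h^{-2}.$$

*Proof.* Adding $\phi$ to the drift changes $D_hZ(t)$ by
$$\int_{t-h}^t\big(\phi(u+h)-\phi(u)\big)\,du=\beta\int\chi.$$
Adding $e(u)=\beta h^{-2}(u-T/2)\int\chi$ has the same effect. By the Cameron–Martin formula and Pinsker's inequality, the laws of $Z$ under $f$ and $f+e$ have distance at most $\|e\|_{L^2}/2$. This is below the stated bound. $\square$

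*Proof of Theorem 5.1.* (a) Apply Theorem 4.1 with $\lambda=\max(2,S^{1/3})$ to an arbitrary sequence of drifts in $\mathcal F(Q,S)$.

(b) Write $T=(m+\theta)h$ with $m\in\mathbb N$ and $0\le\theta<1$. Then $2\le m\le Q+1$. Let $s=(1+\theta)h/2$ and $I=(s,s+\tau]$. For small $\tau$, the translates $I+kh$ that meet $[0,T]$ are exactly those with $0\le k<m$. Put
$$\phi=d\sum_{k=1}^{m-1}k\,1_{I+kh},\qquad d=\tau^{-3/4}.$$
This function has $2(m-1)$ jumps. Let $f$ start at zero and have the first $\max(2,m-1)$ of these jumps, and let $f^\circ=f-\phi$. Both drifts have at most $Q$ change points.

For small $\tau$, all their jumps have size at least $d$ and all their segments have length at least $\tau$. Their signal strengths are therefore at least $\tau^{-1/4}/\sqrt{\log(eT/\tau)}$, which exceeds $S$ for small $\tau$.

No segmentation succeeds for both drifts. If $m=2$, their numbers of change points differ. If $m\ge3$, success for $f$ requires $\hat c_1\le s+h+\tau/3$. The first change point of $f^\circ$ is at least $s+2h$, and the next lies within distance $h$ of it. So success for $f^\circ$ requires $\hat c_1\ge s+5h/3$.

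By Lemma A.2, the two laws of $M$ have distance at most $\tau^{1/4}T^{3/2}h^{-2}$. The two failure probabilities thus sum to at least $1-\tau^{1/4}T^{3/2}h^{-2}$. Let $\tau\downarrow0$.

(c) With $\theta$ as above, let $I$ be the middle third of the longer of $[0,\theta h]$ and $[\theta h,h]$. The translates that meet $[0,T]$ are $I+kh$ for $0\le k<m'$, where $2\le m'\le\lceil T/h\rceil$. They have length at least $h/6$, and they are at least $h/6$ away from each other and from the boundary. Put
$$f=d\sum_{0\le k\le\lfloor m'/2\rfloor}1_{I+kh},\qquad f^\circ=d-d\sum_{\lfloor m'/2\rfloor<k<m'}1_{I+kh}.$$
The difference is $h$-periodic on $[0,T]$. The drift $f$ has $m'+1$ or $m'+2$ change points, and $f^\circ$ has at most $m'-1$. $\square$

*Proof of Corollary 5.2.* Part (a) holds because $M$ does not depend on $s$. For (b), take the drifts of Theorem 5.1(c), with $d$ so large that both belong to $\mathcal F(Q,S)$. The drift $f$ with $s=0$ and the drift $f^\circ$ with $s=f-f^\circ$ give identical data. $\square$

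*Proof of Theorem 5.3.* Fix $K$ and write $d=d_i$. Moving $c_i$ to $c_i(v)$ adds
$$\chi_v=d\big(1_{(c_i(v),\infty)}-1_{(c_i,\infty)}\big)$$
to the drift. For large $T$, the intervals $[c_i(-K),c_i(K)]+kh$ are disjoint. They lie in $(0,T)$ if $k\in\mathcal K$, and outside $[0,T]$ otherwise. By (5.1), $\chi_v=\psi_v+\phi_v$, where
$$\psi_v=\frac1\kappa\sum_{k\in\mathcal K}w_k^*\chi_v(\cdot-kh),\qquad\phi_v=\sum_{k\in\mathcal K}\pi_k\chi_v(\cdot-kh).$$

The affine sequence $\pi$ has slope at most $6/(n(n+1))$ in absolute value, and $T\le(n+1)h$. By Lemma A.2 and (5.2), the laws of $M$ under $f+\chi_v$ and $f+\psi_v$ have distance at most
$$48K/(\|d\|\sqrt T)\to0,\qquad\text{uniformly in }|v|\le K.\tag{A.13}$$

With $F$ the integral of the known drift $f$, define the MOSUM-based process
$$Y_t=\sum_kw_k^*(Z-F)(t+kh),\qquad X_s=s_++\kappa^{-1}d'(Y_{c_i(s)}-Y_{c_i}),\quad|s|\le K.$$
We have $w_0^*=1$ and $\sum_k(w_k^*)^2=\kappa$. So on $[c_i(-K),c_i(K)]$, the process $Y$ has drift $\chi_v$ and covariance $\kappa I_p$ per unit time, under both $f+\chi_v$ and $f+\psi_v$. In both cases $X$ follows (5.3). In particular, the minimax risk in the theorem is at most $\mathfrak r(K)$.

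In the family $(f+\psi_v)_{|v|\le K}$, the log-likelihood of the complete data relative to $f$ is
$$\frac1\kappa\int\chi_v'\,dY-\frac12\|\psi_v\|_{L^2}^2.$$
This is a function of $X$. Hence $X$ is sufficient, and the minimax risk for estimating $v$ in this family is $\mathfrak r(K)$.

Any estimator of $v$ can be projected onto $[-K,K]$ without increasing its loss, which is then at most $4K^2$. By (A.13), the minimax risk of MOSUM-based estimators in the original family is therefore at least $\mathfrak r(K)-o(1)$. Let $T\to\infty$ and then $K\to\infty$. $\square$

*Proof of Theorem 5.4.* Assumption 3.1 with $q\ge1$ gives $n\ge3$. Condition (5.4) gives $2b\le\Delta_i$ and $4b\le h$. We work on $\Omega_T$.

Apply (A.8) with $g$ an arbitrarily small fixed multiple of $b$. Together with (A.9), this shows that $|\tilde c_i-c_i|=o(b)$. By (5.4), the estimated set $\mathcal K$ therefore equals the true one.

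The windows $J+kh$, $k\in\mathcal K$, lie in the disjoint deterministic intervals $(c_i-2b,c_i+2b)+kh$. These are contained in $(0,T)$ and contain no change point other than $c_i$. By (5.2), uniformly for $t\in J$,
$$Y_t-Y_{c_i}=\mu(t-c_i)+d_i(t-c_i)_++\sqrt\kappa\,\beta_{t-c_i}+O(A_T).$$
Here $\mu$ is a vector and $\beta$ is a two-sided standard Wiener process in $\mathbb R^p$, which we extend independently to the whole line. By (A.7) and the condition on $b$, we have $\hat\mu_-=\mu+o(\|d_i\|)$ and $\hat\mu_+=\mu+d_i+o(\|d_i\|)$.

The process $\beta_s^*=\kappa^{-1/2}\|d_i\|\,\beta_{\kappa s/\|d_i\|^2}$ is again a standard Wiener process, so $\sup_s\|\beta_s^*\|/(1+|s|)=O_P(1)$. Put $B_s=-d_i'\beta_s^*/\|d_i\|$. Substituting in (3.4) and using $A_T\|d_i\|=o_P(1)$, we obtain
$$\frac1\kappa\Big(L^{w^*}\big(c_i+\kappa s/\|d_i\|^2\big)-L^{w^*}(c_i)\Big)=B_s-\frac{|s|}2+o_P(1)(1+|s|),$$
uniformly over the rescaled window. This window expands to the whole line, because $b\|d_i\|^2\to\infty$.

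Almost surely $B_s=o(|s|)$ as $|s|\to\infty$, and $B_s-|s|/2$ has a unique maximiser. Hence the maximiser of the left side converges in distribution to $\xi$. Dominated convergence, applied to the numerator and denominator of the posterior mean, gives the limit $\bar\xi$. $\square$
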